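# Pattern-matching on impredicative types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination criteria for rewriting in impredicative calculi forbid rules to inspect their type arguments, because of Girard's operator $J$. We show that in $F_\omega$ inspection is harmless, even when it opens an impredicative quantifier. We prove strong normalization for rules whose calls are well-founded and whose type patterns are fully applied, linear, and never test for a bound variable. The calculus may also contain a type-level recursor that does not enter quantifiers, and quantifier-free positive data types whose parameters are monotone or anti-monotone. A form of Yablo's paradox shows that this condition on parameters cannot be dropped.

For fully applied second-order patterns, we then determine exactly which type-refining matchers preserve strong normalization. In $F_\omega$ with case analysis on $nat$ and arrows, they are those allowed above. In the Calculus of Constructions with case analysis on $nat$, arrows and products over types, they are those of linear quantifier-free patterns. Opening a quantifier thus terminates in $F_\omega$ but not in the Calculus of Constructions.

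## 1 Introduction

A polymorphic function may ignore its type argument, as in system F and in the Calculus of Constructions (CC), or it may look at it. When functions are defined by rewrite rules, as in Blanqui's Calculus of Algebraic Constructions [2], the second possibility is built into the syntax, since types can occur in left-hand sides. The termination theorem of [2] excludes it by requiring rules to be *safe*: their predicate arguments must be distinct variables. In [3], Blanqui lifts this requirement for recursors like the weak recursor of John Major's equality, where repeated arguments are imposed by typing. For rules that really inspect a type, the obstacle is Girard's operator [6], which destroys the normalization of system F:

$$J:(A:\star)(B:\star)A\Rightarrow B\qquad\qquad J\,A\,A\,x\to x$$

Harper and Mitchell [8] gave a variant of $J$ whose type is inhabited, and pointed to impredicativity as the essential ingredient. The type analysis of Harper and Morrisett [9] is predicative. Saha, Trifonov and Shao [14] analyze quantified types, but prove normalization only for their language of types; their programs have general recursion. Vytiniotis and Weirich [15] leave quantified types out of their type representations, and note that representing some of them causes divergence. To our knowledge, no termination result was known for an impredicative calculus whose programs can open a quantified type and use the result to refine typing.

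Two examples show what is at stake. To a type pattern $p$ with holes $\vec Y$, we associate its *matcher*:

$$m_p:(P:\star\Rightarrow\star)(Z:\star)\,((\vec Y)P\,p)\Rightarrow PZ\Rightarrow PZ\qquad\qquad m_p\,P\,p\,h\,d\to h\,\vec Y$$

The first example is the pattern $\rho=(X:\star)X\Rightarrow nat$, which has no hole. Let $\omega=[x:\rho]x\rho x$ and $\delta=[Z:\star]\,m_\rho\,([Z]Z\Rightarrow nat)\,Z\,\omega\,([z]0)$. Then $\delta$ has type $\rho$ and $\delta\rho\delta\to^+\delta\rho\delta$. So linearity is not enough for termination.

The second example is the pattern $(X:\star)YX$. Its matcher also recognizes $\rho$, and gives its body to the branch $h$. The branch can instantiate the body at $\rho$, find an arrow, open the domain of this arrow, and so on to any depth. This treats $\star$ as an inductive type with a negative constructor of type $(\star\Rightarrow\star)\Rightarrow\star$. Nevertheless, in $F_\omega$, every such program terminates. What it can never exploit is that the domain it found *is* the type it supplied.

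We call a pattern *equality-free* if it repeats no hole and never tests for a bound variable. Throughout, a hole is applied to all the variables bound above it. Our main result is that equality-free rules with well-founded calls preserve the strong normalization of $F_\omega$ (Section 5). Patterns may have any depth and may open quantifiers of any kind. They may mention quantifier-free positive data types, even non-strictly positive ones, provided that each parameter is monotone or anti-monotone. Confluence of the rules is not assumed.

Girard's proof does not apply as it stands. A type variable ranges there over all reducibility candidates, and an arbitrary candidate cannot be taken apart. If we restrict the range to the candidates that can, the definition is circular and non-monotone, since the meaning of a quantifier depends on this range. We avoid the circle by describing the possible meanings of a quantified type without mentioning the range (Section 4).

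We then prove that the condition on patterns is exact for matchers of second-order patterns (Section 6), and that the conditions on data types cannot be dropped (Section 7). Section 8 gives the exact condition for CC, which turns out to be strictly stronger.

## 2 Rewriting on predicate arguments

We use the notation of [3]: $[x:T]t$ is an abstraction, $(X:K)T$ is a quantified type, and $\star$ is the kind of types. We often omit annotations. The sets of variables and symbols are countable.

*Kinds* are given by $K::=\star\mid K\Rightarrow K$. We fix a finite set of *type constants*. Each constant $C$ has an arity $n$ and *signs* $\epsilon_1,\dots,\epsilon_n\in\{+,-\}$. One constant is $\Rightarrow$, with signs $-,+$. The others are the *data types*. *Predicates* are the well-kinded terms of the grammar

$$T::=X\mid[X:K]T\mid TT\mid C\vec T\mid(X:K)T\mid \mathrm{Rec}(\vec U,W,T)$$

and *types* are the predicates of kind $\star$. The term $\mathrm{Rec}(\vec U,W,A)$ has kind $K$ if $A:\star$, $W:\star\Rightarrow K$, and $U_C:\star^n\Rightarrow K^n\Rightarrow K$ for each constant $C$ of arity $n$. Predicates reduce by $\beta$ and by the following rules, adapted from [9]:

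$$\begin{aligned}\mathrm{Rec}(\vec U,W,C\vec A)&\to U_C\,\vec A\ \mathrm{Rec}(\vec U,W,A_1)\cdots\mathrm{Rec}(\vec U,W,A_n)\\ \mathrm{Rec}(\vec U,W,(X:K')B)&\to W\,((X:K')B)\end{aligned}$$

This reduction is orthogonal, hence confluent [10]. It terminates by Tait's proof for system T [7]: interpret $\star$ by the terminating predicates, and note that $\mathrm{Rec}$ only recurses on immediate subterms. So every type has a unique normal form. A type is *stuck* if this normal form is neither $C\vec A$ nor $(X:K)B$.

The *sign* of a position in a type is the product of the signs along the path to it, quantifiers counting as $+$.

**Definition 1 (Data types).** Data types are declared one after the other. A data type $C$ with parameters $\vec X$ has constructors

$$c:(\vec X:\star)\,\vec T_c\{Z\mapsto C\vec X\}\Rightarrow C\vec X$$

where the types $\vec T_c$ are built from $\vec X$, $Z$, $\Rightarrow$ and earlier data types. In these types, $X_i$ occurs only with sign $\epsilon_i$. The variable $Z$ occurs only positively, and never in an argument of a data type.

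The recursor $rec_C(\vec A,Q;\vec h,t)$ has type $Q$ if $t:C\vec A$ and, for each $c$,

$$h_c:\vec T_c\{\vec X\mapsto\vec A,Z\mapsto C\vec A\}\Rightarrow\vec T_c\{\vec X\mapsto\vec A,Z\mapsto Q\}\Rightarrow Q.$$

For $\vec T_c=T_1\dots T_k$, its rule is

$$rec_C(\vec A,Q;\vec h,c(\vec A';\vec u))\to h_c\,\vec u\,(map^+_{T_1}u_1)\cdots(map^+_{T_k}u_k).$$

Here $map^+_Z=[z]rec_C(\vec A,Q;\vec h,z)$, and $map^\epsilon_T=[x]x$ if $Z$ does not occur in $T$. Otherwise, $map^\epsilon_{T\Rightarrow T'}=[g][x]map^\epsilon_{T'}(g(map^{-\epsilon}_Tx))$.

We always have the data type $nat$, with constructors $0$ and $succ$. Sums, products and lists are other examples.

A *defined symbol* $f$ has a closed type $(\vec X:\vec K)\tau_f$. It is always given its predicate arguments, and $f(\vec T)$ has type $\tau_f\{\vec X\mapsto\vec T\}$. *Objects* are

$$t::=x\mid[x:A]t\mid tt\mid[X:K]t\mid tT\mid c(\vec A;\vec t)\mid rec_C(\vec A,Q;\vec t,t)\mid f(\vec T).$$

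The other typing rules are those of $F_\omega$, with the conversion of predicates just defined.

**Definition 2 (Patterns).** The *patterns under a list $\Delta$* of bound variables are:

- $Y\Delta$, where $Y\notin\Delta$ is a variable called a *hole*;
- $X$, where $X\in\Delta$ has kind $\star$; we then say that $X$ is *exposed*;
- $C\vec p$, where $\vec p$ are patterns under $\Delta$;
- $(X:K)p$, where $p$ is a pattern under $\Delta,X$.

All of them have kind $\star$, and $\Delta$ is empty by default. A pattern is *linear* if no hole occurs twice in it, and *equality-free* if moreover it exposes no variable. It is *second-order* if its only constants are $nat$ and $\Rightarrow$ and it only binds variables of kind $\star$.

**Definition 3 (Rules).** A *rule* is a pair $f(\vec l)\to r$. Each $l_i$ is a pattern or a hole of any kind. The object $r$ has type $\tau_f\{\vec X\mapsto\vec l\}$, and its free variables are holes of $\vec l$. The rule rewrites $f(\vec T)$ to $r\sigma$ whenever $\vec T$ is convertible to $\vec l\sigma$. It is *equality-free* if $\vec l$ repeats no hole and exposes no variable.

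Given a set $\mathcal R$ of rules, let $f(\vec l\sigma)\succ g(\vec T\sigma)$ whenever $f(\vec l)\to r$ is in $\mathcal R$ and $g(\vec T)$ occurs in $r$. Here $\sigma$ is any substitution for the holes and for the predicate variables bound in $r$. We say that $\mathcal R$ has *well-founded calls* if $\succ$, taken up to conversion, has no infinite descending chain.

For instance, structural recursion on the arguments of type constants has well-founded calls. The matcher $m_p$ is given by the rule $m_p(P,p)\to[h][d]h\vec Y$, which makes no call. Rules may overlap. In particular, we may add the equality-free *default rule* $m_p(P,Z)\to[h][d]d$, which covers every policy for handling a failed match.

The relation $\to$ consists of $\beta$, the rules of recursors, the rules of $\mathcal R$ and the reduction of predicates, in any context. It is stable by substitution and preserves typing.

## 3 Reducibility candidates

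Since predicates terminate, an infinite reduction has infinitely many steps outside predicates. So, until Section 8, **we identify convertible predicates** and count only the other steps. Objects need not be typable, but the predicates in them are well-kinded, and $([X:K]t)T$ is a redex only if $T:K$. Let $\mathcal{SN}$ be the set of strongly normalizing objects.

**Definition 4 (Candidates).** An object is *neutral* if it is neither an abstraction nor a constructor term. A *candidate* is a set $R$ of objects such that:

- **(R1)** $R\subseteq\mathcal{SN}$;
- **(R2)** $R$ is closed under reduction;
- **(R3)** $R$ contains every neutral object whose one-step reducts are all in $R$.

We use the following standard facts [7]. Candidates contain the variables and are closed under non-empty intersections. They form a complete lattice with top $\mathcal{SN}$. If $R$, $S$ and the $S_A$ are candidates, so are

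$$R\Rightarrow S=\{t\mid\forall u\in R,\ tu\in S\}\qquad\text{and}\qquad\textstyle\prod_{A:K}S_A=\{t\mid\forall A:K,\ tA\in S_A\}.$$

If $t\{x\mapsto u\}\in S$ for all $u\in R$, then $[x]t\in R\Rightarrow S$. If $t\{X\mapsto A\}\in S_A$ for all $A:K$, then $[X:K]t\in\prod_AS_A$.

We associate to each constant $C$ an operation $I_C$ on candidates, starting with $I_\Rightarrow(R,S)=R\Rightarrow S$. For a data type $C$, write $T(\vec R,S)$ for the value of a constructor argument type $T$ when $\vec X,Z$ denote $\vec R,S$. Let $I_C(\vec R)$ be the least fixpoint of

$$\varphi(S)=\{t\in\mathcal{SN}\mid \text{if } t\to^*c(\vec A;\vec u)\text{ for a constructor }c\text{ of }C,\text{ then }\vec u\in\vec T_c(\vec R,S)\}.$$

The set $\varphi(S)$ is a candidate. By the sign conditions, $\varphi$ is monotone, and $I_C$ is monotone in its arguments of sign $+$ and anti-monotone in the others. The next lemma is standard too; see [11, 3] for similar arguments.

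**Lemma 1 (Data types).** Let $I=I_C(\vec R)$ and let $Q$ be a candidate.

1. If $\vec u\in\vec T_c(\vec R,I)$, then $c(\vec A;\vec u)\in I$.
2. If $t\in I$ and $h_c\in\vec T_c(\vec R,I)\Rightarrow\vec T_c(\vec R,Q)\Rightarrow Q$ for all $c$, then $rec_C(\vec A,B;\vec h,t)\in Q$.

*Proof.* (1) A constructor term reduces only in its arguments, so $c(\vec A;\vec u)\in\varphi(I)=I$.

(2) Fix $\vec A$ and $B$, and let $S$ be the set of $t\in I$ for which the conclusion holds for all such $\vec h$. It satisfies (R1) and (R2). It satisfies (R3) by induction on the reductions of $\vec h$, since a recursor applied to a neutral object is not a redex. It remains to prove $\varphi(S)\subseteq S$.

Let $t\in\varphi(S)\subseteq I$. By (R3) and induction on the reductions of $\vec h$ and $t$, we only need to consider the head reduct when $t=c(\vec A';\vec u)$. Then $\vec u\in\vec T_c(\vec R,S)\subseteq\vec T_c(\vec R,I)$. By definition of $S$, $map^+_Z\in S\Rightarrow Q$. By induction on $T$, we get $map_T^+\in T(\vec R,S)\Rightarrow T(\vec R,Q)$ if $Z$ is positive in $T$, and $map^-_T\in T(\vec R,Q)\Rightarrow T(\vec R,S)$ if it is negative. So the head reduct is in $Q$. ∎

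## 4 Admissible candidates

We now choose the candidates that a type may denote. A quantified type will denote a product of intersections. Since there are only countably many objects, any intersection of candidates is already the intersection of countably many of them. This lets us index intersections by integers, without knowing the range of the quantifier. Types with only one possible meaning need separate care.

Fix a variable $Z_K$ of each kind $K$. A type is *ground* if its normal form is generated by $G::=C\vec G\mid(X:K)G$. A predicate $F:K\Rightarrow K'$ is ground if $FZ_K$ is. Let

$$N_A=\{0\}\text{ if }A\text{ is ground},\qquad N_A=\mathbb N\text{ otherwise}.$$

Substituting variables for variables preserves normal forms. So whether a type $F\vec Z$ is ground does not depend on the variables $\vec Z$. Taking them fresh, we obtain:

- if $F$ is ground, then so is every $FA$;
- $N_{(X:K)B}=N_{[X:K]B}=N_{B\{X\mapsto Z_K\}}$.

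**Lemma 2 (Admissible candidates).** One can assign to every type $A$ a *non-empty* set $\mathcal S(A)$ of candidates so that

$$\begin{aligned}\mathcal S(A)&=\{\mathcal{SN}\}\quad\text{if }A\text{ is stuck},\\ \mathcal S(C\vec A)&=\{I_C(\vec R)\mid R_i\in\mathcal S(A_i)\},\\ \mathcal S((X:K)B)&=\Big\{\prod_{A:K}\ \bigcap_{n\in N_A}R_{A,n}\ \Big|\ R_{A,n}\in\mathcal S(B\{X\mapsto A\})\Big\}.\end{aligned}$$

Moreover, $\mathcal S(A)$ is a singleton if $A$ is ground.

*Proof.* The right-hand sides define a monotone operator $\Phi$ on assignments, ordered by pointwise inclusion. Let $\mathcal S$ be its greatest fixpoint.

To prove non-emptiness, we separate positive and negative occurrences, as is done for recursive domains [13]. Consider the pairs $\eta=(\eta^+,\eta^-)$ of functions from types to candidates. Order them by pointwise $\subseteq$ on $\eta^+$ and pointwise $\supseteq$ on $\eta^-$. This is a complete lattice. Define $\Psi(\eta)^\epsilon(A)=\mathcal{SN}$ for $A$ stuck, and

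$$\begin{aligned}\Psi(\eta)^\epsilon(C\vec A)&=I_C(\eta^{\epsilon\epsilon_1}(A_1),\dots,\eta^{\epsilon\epsilon_n}(A_n)),\\ \Psi(\eta)^\epsilon((X:K)B)&=\textstyle\prod_{A:K}\eta^\epsilon(B\{X\mapsto A\}).\end{aligned}$$

Since $I_C$ respects the signs of $C$, the operator $\Psi$ is monotone. Let $\eta$ be a fixpoint of $\Psi$, and let $\mathcal S_0(A)=\{\eta^+(A),\eta^-(A)\}$. Taking $R_{A,n}$ independent of $n$, we see that $\mathcal S_0\subseteq\Phi(\mathcal S_0)$. Hence $\mathcal S_0\subseteq\mathcal S$.

The last claim follows by induction on the ground normal form $G$, since $G\{X\mapsto A\}=G$. ∎

A type will be interpreted by a tree whose leaves carry an admissible candidate and an integer. The integers ensure that a quantifier has enough instances to produce every intersection of Lemma 2.

**Definition 5 (Values).** For a type $A$, we define a set $V(A)$ of *values* by induction on its normal form. Each value $a$ has a candidate $|a|$ and an *index* $\#a$.

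- $V(C\vec A)=V(A_1)\times\dots\times V(A_n)$, with $|(\vec a)|=I_C(|a_1|,\dots,|a_n|)$ and $\#(\vec a)=\sum_i\#a_i$.
- Otherwise $V(A)=\mathcal S(A)\times N_A$, with $|(R,n)|=R$ and $\#(R,n)=n$.

For $F:K\Rightarrow K'$, by induction on kinds, $V(F)$ is the set of all functions $\phi$ sending each pair $(A,a)$ with $A:K$ and $a\in V(A)$ to an element of $V(FA)$.

By Lemma 2 and the axiom of choice, all these sets are non-empty. We fix $z_K\in V(Z_K)$, and let $\#\phi=\#\phi(Z_K,z_K)$.

**Lemma 3 (Indices).**

1. For a type $A$, the map $a\mapsto(|a|,\#a)$ sends $V(A)$ onto $\mathcal S(A)\times N_A$.
2. For a predicate $A$, the map $\#$ sends $V(A)$ onto $N_A$. If $A$ is ground, then $V(A)$ is a singleton.

*Proof.* (1) is by induction on the normal form of $A$, using $N_{C\vec A}=N_{A_1}+\dots+N_{A_n}$.

(2) is by induction on the kind. For $\star$, use (1), and for ground types, Lemma 2 and induction on the normal form. For $F:K\Rightarrow K'$, the value $\phi(Z_K,z_K)$ can be chosen freely in $V(FZ_K)$, and $N_F=N_{FZ_K}$. If $F$ is ground, then every $V(FA)$ is a singleton, and so is $V(F)$. ∎

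For $\phi\in V([X:K]B)$, we let

$$\forall\phi=\Big(\prod_{A:K}\ \bigcap_{a\in V(A)}|\phi(A,a)|\ ,\ \#\phi\Big).$$

The first component is Girard's interpretation of the quantifier, with values in place of arbitrary candidates. The next lemma says that values are closed under quantification, and also that every value of a quantified type is obtained in this way.

**Lemma 4 (Quantifiers).** The map $\phi\mapsto\forall\phi$ sends $V([X:K]B)$ onto $V((X:K)B)$.

*Proof.* Write $B_A$ for $B\{X\mapsto A\}$. We first prove that $\forall\phi\in V((X:K)B)$. We have $\#\phi\in N_{[X:K]B}=N_{(X:K)B}$. By Lemma 3, $|\phi(A,a)|\in\mathcal S(B_A)$. So it suffices to find, for each $A$, a family $(a_n)_{n\in N_A}$ in $V(A)$ such that

$$\bigcap_{n\in N_A}|\phi(A,a_n)|=\bigcap_{a\in V(A)}|\phi(A,a)|.$$

If $A$ is ground, take its unique value. Otherwise, for each object $t$ outside the right-hand side, choose $a$ with $t\notin|\phi(A,a)|$. Add one arbitrary value, and enumerate the resulting countable set, with repetitions if needed.

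Conversely, let $(R,k)\in V((X:K)B)$. By Lemma 2, $R=\prod_A\bigcap_{n\in N_A}R_{A,n}$ with $R_{A,n}\in\mathcal S(B_A)$. By Lemma 3(1), we can choose $\phi(A,a)\in V(B_A)$ with $|\phi(A,a)|=R_{A,\#a}$. Since $k\in N_{B_{Z_K}}$, we can also require $\#\phi(Z_K,z_K)=k$. As $\#$ sends $V(A)$ onto $N_A$, we get $\forall\phi=(R,k)$. ∎

This map need not be injective, and a predicate could not in general recover $\phi$ from $\forall\phi$. An object that opens a quantifier only needs *some* preimage.

## 5 Strong normalization

**Definition 6 (Interpretation).** A *valuation* $(\theta,\xi)$ gives each predicate variable $X$ a predicate $X\theta$ of the same kind and a value $X\xi\in V(X\theta)$. We define $[\![T]\!]_{\theta,\xi}\in V(T\theta)$ by induction on the expression $T$:

- $[\![X]\!]=X\xi$;
- $[\![\,[X:K]T\,]\!](A,a)$ is $[\![T]\!]$ in the valuation updated by $X\mapsto(A,a)$;
- $[\![TU]\!]=[\![T]\!](U\theta,[\![U]\!])$;
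- $[\![C\vec T]\!]=([\![T_1]\!],\dots,[\![T_n]\!])$;
- $[\![(X:K)T]\!]=\forall[\![\,[X:K]T\,]\!]$;
- $[\![\mathrm{Rec}(\vec U,W,T)]\!]=r(T\theta,[\![T]\!])$.

In the last clause, let $E_A=\mathrm{Rec}(\vec U\theta,W\theta,A)$. We define $r(A,a)\in V(E_A)$ by induction on the normal form of $A$. If $A$ is quantified, it is $[\![W]\!](A,a)$. If $A$ is stuck, it is an element of $V(E_A)$ fixed in advance for the predicate $E_A$. Finally,

$$r(C\vec A,(\vec a))=[\![U_C]\!](A_1,a_1)\cdots(A_n,a_n)\,(E_{A_1},r(A_1,a_1))\cdots(E_{A_n},r(A_n,a_n)).$$

The clause for quantifiers is correct by Lemma 4. By induction on $T$, the value $[\![T\{X\mapsto U\}]\!]$ equals $[\![T]\!]$ in the valuation updated by $X\mapsto(U\theta,[\![U]\!])$. So $\beta$ preserves interpretations. The rules of $\mathrm{Rec}$ preserve them by definition of $r$. Thus convertible predicates have the same interpretation.

**Lemma 5 (Matching).** Let $p$ be an equality-free pattern under $\Delta$, and $\sigma$ a substitution for its holes. For every $\psi\in V(([\Delta]p)\sigma)$, there is a valuation $(\sigma,\xi)$ such that $[\![\,[\Delta]p\,]\!]_{\sigma,\xi}=\psi$.

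*Proof.* By induction on $p$. Let $\alpha$ range over the sequences of arguments $(A_i,a_i)$ for $\Delta$.

If $p=Y\Delta$, then $V(([\Delta]p)\sigma)$ and $V(Y\sigma)$ are the same set. Take $Y\xi=\psi$.

If $p=C\vec p$, write $\psi(\alpha)=(\psi_1(\alpha),\dots,\psi_n(\alpha))$ and apply the induction hypothesis to each $p_i$ and $\psi_i$. The valuations can be merged, since the $p_i$ have no hole in common.

If $p=(X:K)q$, use Lemma 4 to choose, for each $\alpha$, a function $\psi'(\alpha)$ with $\forall\psi'(\alpha)=\psi(\alpha)$. Then $\psi'\in V(([\Delta][X:K]q)\sigma)$, and we apply the induction hypothesis to $q$ and $\psi'$. ∎

We say that $f(\vec T)$ is *computable* if it belongs to $|[\![\tau_f]\!]_{\vec X\mapsto(\vec T,\vec a)}|$ for all $\vec a\in V(\vec T)$.

**Lemma 6 (Computability).** Let $\Gamma\vdash t:A$, let $(\theta,\xi)$ be a valuation, and let $x\gamma\in|[\![B]\!]|$ for all $x:B$ in $\Gamma$. Assume that $g(\vec T\theta')$ is computable whenever $g(\vec T)$ occurs in $t$ and $\theta'$ differs from $\theta$ only on variables bound in $t$. Then $t\theta\gamma\in|[\![A]\!]|$.

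*Proof.* By induction on the typing derivation. Since $|[\![A\Rightarrow B]\!]|=|[\![A]\!]|\Rightarrow|[\![B]\!]|$, object variables, abstractions and applications are handled as usual. Conversion does not change the interpretation. Constructors and recursors are handled by Lemma 1. Defined symbols are handled by the assumption, with $\vec a=[\![\vec T]\!]$.

Let $t=[X:K]u$ have type $(X:K)B$, and let $\phi=[\![\,[X:K]B\,]\!]$. For every $A':K$ and $a\in V(A')$, the induction hypothesis puts the instance of $u\theta\gamma$ at $A'$ in $|\phi(A',a)|$. So this instance is in the intersection over $a$, and $t\theta\gamma\in|\forall\phi|$.

Let $t=uU$ with $u:(X:K)B$. Since $[\![U]\!]\in V(U\theta)$, we get $t\theta\gamma\in|\phi(U\theta,[\![U]\!])|=|[\![B\{X\mapsto U\}]\!]|$. ∎

**Theorem 1 (Strong normalization).** In the calculus of Section 2, if the rules of $\mathcal R$ are equality-free and $\mathcal R$ has well-founded calls, then every typable object is strongly normalizing.

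*Proof.* We prove that every $f(\vec T)$ is computable, by induction on $\succ$. Let $\vec a\in V(\vec T)$ and $S=|[\![\tau_f]\!]_{\vec X\mapsto(\vec T,\vec a)}|$. Since $f(\vec T)$ is neutral, it suffices to prove that its reducts are in $S$.

A reduct is of the form $r\sigma$, for a rule $f(\vec l)\to r$ with $\vec l\sigma=\vec T$. There is a valuation $(\sigma,\xi)$ with $[\![l_i]\!]=a_i$ for all $i$. Indeed, for each $i$, this is immediate if $l_i$ is a hole and follows from Lemma 5 otherwise, and the $l_i$ have no hole in common. The instances of the calls in $r\sigma$ are computable by induction hypothesis. So, by Lemma 6,

$$r\sigma\in|[\![\tau_f\{\vec X\mapsto\vec l\}]\!]_{\sigma,\xi}|=S.$$

Lemma 6 now applies to every typable object. Take the identity for $\theta$ and $\gamma$, take any $\xi$, and conclude by (R1). ∎

## 6 Equality tests

For a set $\mathcal P$ of patterns, let $F_\omega[\mathcal P]$ be the calculus whose only data type is $nat$ and whose defined symbols are the matchers of $\mathcal P\cup\{nat,\ Y_1\Rightarrow Y_2\}$. We show that a second-order pattern which is not equality-free always yields an infinite reduction. We use neither recursors nor default rules.

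Let $\neg A=A\Rightarrow nat$ and $\rho=(Z:\star)\neg Z$. We work with a free variable $e:(Z:\star)Z$, which may be abstracted at the end. We omit its type argument, so that $e\,u$ is an object of any desired type containing $u$.

We write $t\leadsto u$ if $t$ reduces, in zero or more steps, to a term containing $u$ outside all binders. This relation is transitive and stable by substitution. A $\leadsto$-chain containing infinitely many reduction steps gives an infinite reduction.

Let $u:U\{Z\mapsto p\}$, where the holes $\vec Y$ of $p$ occur neither in $U$ nor in the environment. We let

$$M_p\langle u\rangle=[Z]\,m_p([Z]U,Z)\,([\vec Y]u)\,e\ :\ (Z:\star)U,\qquad\text{so that}\quad M_p\langle u\rangle\,(p\sigma)\to^+u\sigma.$$

We get the same typing and reduction for the pattern $\neg p$ by letting $M_{\neg p}\langle u\rangle=M_{Y_1\Rightarrow Y_2}\langle M_{nat}\langle M_p\langle u\rangle\,Y_1\rangle\,Y_2\rangle$, with $Y_1,Y_2$ fresh.

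The next lemma makes two objects meet at a given position of a type. It adapts an idea from Mendler's treatment of negative type equations [12].

**Lemma 7 (Positions).** Let $B$ occur in $A$ at a position reached through arrows and through quantifiers binding $\vec X:\star$. Let $s:B$ and $k:\neg B$, in an environment whose object variables have types without $\vec X$. There are objects $in:A$ and $out:\neg A$ such that

$$out\ in\leadsto(k\,s)\{\vec X\mapsto nat\}.$$

If the position is positive, $in$ does not depend on $k$ and $out$ does not depend on $s$; we write $in\langle s\rangle$ and $out\langle k\rangle$. If it is negative, the roles are exchanged, and we write $in\langle k\rangle$ and $out\langle s\rangle$. The construction commutes with substitution.

*Proof.* If $A=B$, take $s$ and $k$. Otherwise, let $A'$ be the immediate subterm of $A$ containing the position, and let $i:A'$ and $o:\neg A'$ be given by induction.

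- If $A=A_1\Rightarrow A'$, take $in=[x]i$ and $out=[g]o(g\,e)$.
- If $A=A'\Rightarrow A_2$, take $in=[x]e(o\,x)$ and $out=[g]e(g\,i)$.
- If $A=(X:\star)A'$, take $in=[X]i$ and $out=[g]\,o\{X\mapsto nat\}\,(g\,nat)$.

We have $out\ in\leadsto o\,i$ in the first two cases, and $out\ in\leadsto(o\,i)\{X\mapsto nat\}$ in the third. ∎

**Lemma 8 (Repeated holes).** If a second-order pattern $p$ is not linear, then $F_\omega[\{p\}]$ is not strongly normalizing.

*Proof.* We define a form of Girard's operator. Let $Y\vec X_1$ and $Y\vec X_2$ be two occurrences of a hole. Let $D_i(Z)=Z$ if occurrence $i$ is positive in $p$, and $D_i(Z)=\neg Z$ otherwise. Then occurrence $i$ is positive in $D_i(p)$. We write $in_i$ and $out_i$ for the objects of Lemma 7 at this position. We rename the bound variables of $D_1(p)$ and $D_2(p)$ apart.

By matching each variable of $\vec X_1\vec X_2$ in turn with $M_{nat}$, and returning the identity, we get an object $coe:Y\vec X_1\Rightarrow Y\vec X_2$. It reduces to the identity when all these variables are replaced by $nat$. Let

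$$u=[x:D_1(p)][y:\neg D_2(p)]\ out_1\big\langle[z:Y\vec X_1]\,y\ in_2\langle coe\ z\rangle\big\rangle\ x.$$

Then $M_p\langle u\rangle:(Z:\star)D_1(Z)\Rightarrow\neg\neg D_2(Z)$. Let $\sigma$ send every hole to the constant function with value $\rho$. Let $A_Z$ be $p\sigma$ with occurrence 1 replaced by $Z$, so that $A_\rho=p\sigma$. Using Lemma 7 for $D_1(A_Z)$ and $D_2(A_Z)$, let

$$J=[Z][z:Z][k:\neg\rho]\ M_p\langle u\rangle\ A_Z\ in_1\langle z\rangle\ out_2\langle k\rangle.$$

In $J\rho\,z\,k$, the match succeeds. Applying Lemma 7 at position 1 and then at position 2, we get $J\rho\,z\,k\leadsto k\,z$. Now let $\omega=[x:\rho]x\rho x$ and $\delta=[Z][z:Z]JZz\,\omega$. Then $\delta:\rho$ and $\delta\rho\delta\leadsto\omega\delta\to\delta\rho\delta$. ∎

**Lemma 9 (Exposed variables).** If a second-order pattern $p$ exposes a variable, then $F_\omega[\{p\}]$ is not strongly normalizing.

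*Proof.* Let $(X:\star)q$ be a subpattern of $p$ with $X$ exposed in $q$. Replacing $p$ by $\neg p$ if needed, we may assume that its position is positive. We write $in,out$ for this position, and $in',out'$ for an exposed position of $X$ in $q$.

We define $pack(t):(X:\star)q$ for $t:\rho$, and $unpack(g):\rho$ for $g:(X:\star)q$. If the position of $X$ is negative, let

$$pack(t)=[X]\,in'\langle tX\rangle,\qquad unpack(g)=[X][x:X]\,out'\langle x\rangle\,(gX).$$

If it is positive, let

$$\begin{aligned}pack(t)&=[X]\,in'\big\langle M_{Y_1\Rightarrow Y_2}\langle[x:Y_1]e(tY_1x)\rangle\,X\big\rangle,\\ unpack(g)&=[S][x:S]\,out'\langle[y:\neg S]yx\rangle\,(g\,(\neg S)),\end{aligned}$$

where $out'$ is taken in $q\{X\mapsto\neg S\}$. In both cases, by Lemma 7, for every type $S$ and object $x$,

$$unpack(pack(t))\,S\,x\leadsto t\,S\,x.\tag{1}$$

Let $A=p\sigma$ be a closed instance of $p$, and let

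$$\begin{aligned}put(t)&=M_p\langle in\langle pack(t)\rangle\rangle\,A&&:A,\\ \omega&=[t:\rho]\,t\,A\ put(t)&&:\neg\rho,\\ \delta&=M_p\langle out\langle[g]\,\omega\ unpack(g)\rangle\rangle&&:\rho.\end{aligned}$$

Let $t$ have no free predicate variable. By Lemma 7, $\delta\,A\ put(t)\leadsto\omega\,t'$, where $t'$ is $unpack(pack(t))$ with closed predicates substituted for its free predicate variables. Say that $t$ *simulates* $\delta$ if $tSx\leadsto\delta Sx$ for all $S$ and $x$. If $t$ simulates $\delta$, then so does $t'$ by (1), and

$$\omega\,t\to t\,A\ put(t)\leadsto\delta\,A\ put(t)\leadsto\omega\,t'.$$

Starting from $t=\delta$, we get an infinite reduction. ∎

Theorem 1 and Lemmas 8 and 9 give:

**Theorem 2 (Patterns in $F_\omega$).** Let $\mathcal P$ be a set of second-order patterns. Then $F_\omega[\mathcal P]$ is strongly normalizing if and only if every pattern of $\mathcal P$ is equality-free.

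## 7 Non-monotone data types

Definition 1 imposes two conditions that are not needed when types cannot be inspected: constructor arguments contain no quantifier, and every parameter has a sign.

The need for the first condition is familiar from dynamic typing [1]. Let $D$ have a constructor $d:\rho\Rightarrow D$, with projection $\pi$. If $\delta=M_D\langle[x:D]\,\pi x\,D\,x\rangle$, then $\delta D(d\delta)$ reduces to itself.

The second condition was only used for non-emptiness in Lemma 2, and one could hope to remove it. This is not possible, even for a non-recursive record. Let $Mix\,X$ have one constructor

$$c:(nat\Rightarrow X)\Rightarrow\neg X\Rightarrow Mix\,X,$$

with projections $\pi_1,\pi_2$ defined by its recursor.

**Theorem 3 (Non-monotone parameters).** With the data types $nat$ and $Mix$, the matcher of the equality-free pattern $p=(X:\star)Mix\,(YX)$ destroys strong normalization.

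*Proof.* Let $A=(X:\star)Mix\,X$. For $a:(Z:\star)Z$, define:

$$\begin{aligned}lim&=M_p\big\langle[g][X]\,c\big([j]\,\pi_1(g\,(succ\,j)\,X)\,j,\ \pi_2(g\,0\,X)\big)\big\rangle&&:(Z)(nat\Rightarrow Z)\Rightarrow Z\\ \nu&=M_p\big\langle[y]\,\pi_2(yA)\,(lim\,(YA)\,(\pi_1(yA)))\big\rangle&&:(Z)\neg Z\\ next(a)&=M_p\big\langle[X]\,c\big([j]\,a\,(YX),\ \nu\,(YX)\big)\big\rangle&&:(Z)Z\end{aligned}$$

Using the recursor of $nat$, define $a_j:(Z)Z$ with $a_0\to^*next(e)$ and $a_{succ\,j}\to^*next(a_j)$.

We identify integers with numerals. An object $y:A$ is *$0$-good* if $\pi_2(yA)\to^*\nu A$. It is *$(j+1)$-good* if $\pi_1(yA)\,j$ is $j$-good. By induction on $j$, an object that reduces to a $j$-good object is $j$-good. We call $g:nat\Rightarrow A$ *good* if $g\,j$ is $j$-good for every $j$.

We have $\pi_2(a_0AA)\to^*\nu A$ and $\pi_1(a_{j+1}AA)\,j\to^*a_jA$. So $a_jA$ is $j$-good, and $[j]a_jA$ is good.

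Now let $g$ be good, $y=lim\,A\,g$ and $g'=\pi_1(yA)$. Then $g'j\to^*\pi_1(g\,(j+1)\,A)\,j$, which is $j$-good. So $g'$ is good. Moreover, $\pi_2(yA)\to^*\pi_2(g\,0\,A)\to^*\nu A$. Therefore

$$\nu A\,(lim\,A\,g)\to^+\pi_2(yA)\,(lim\,A\,g')\to^*\nu A\,(lim\,A\,g'),$$

and this can be repeated forever. ∎

The argument follows Yablo's paradox [16]. The program never learns that the type it finds inside $A$ is $A$ again. It only uses an infinite sequence of types, each of which contains a refutation of the next one. If the two occurrences of $X$ in the declaration of $Mix$ are made into two parameters, Theorem 1 applies.

## 8 The Calculus of Constructions

We take CC in its usual stratified presentation, where variables and terms are divided into objects, predicates and kinds. We add a constant $nat:\star$, without recursor. Let $\Pi$ be the pattern $(x:Y_1)Y_2x$, with $Y_1:\star$ and $Y_2:Y_1\Rightarrow\star$.

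The calculus $CC[\mathcal P]$ has a symbol $m_p$, typed as in Section 1, for each $p\in\mathcal P\cup\{nat,\ Y_1\Rightarrow Y_2,\ \Pi\}$. Its rule is

$$m_p\,P\,A\,h\,d\to h\,\vec Y\sigma$$

where each $Y\sigma$ is of the form $[\Delta]B$, and $A$ is obtained from $p$ by replacing each $Y\Delta$ by the corresponding $B$. An arrow matches a product over an object variable that does not occur in the body. As in [3], the conversion rule identifies types having a common reduct.

**Theorem 4 (Patterns in CC).** Let $\mathcal P$ be a set of second-order patterns. Then $CC[\mathcal P]$ is strongly normalizing if and only if every pattern of $\mathcal P$ is linear and quantifier-free.

*Proof of necessity.* The reduction of Lemma 8 can be carried out in $CC[\mathcal P]$, by normalizing types before each match. So patterns must be linear.

Assume that $p\in\mathcal P$ has a subpattern $(X:\star)q$. Replacing $p$ by $\neg p$ if needed, we may assume that its position is negative. For a type $S$ and an object $t:(X:\star)nat$, let

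$$put(S)=M_p\langle in\langle[g]e(gS)\rangle\rangle:(Z)Z,\qquad get(t)=M_p\langle out\langle[X]e(tX)\rangle\rangle:(Z)\neg Z.$$

Let $A$ be $p$ with every hole filled by $nat$. By Lemma 7, $get(t)\,A\,(put(S)\,A)\leadsto tS$. Take variables $Q:nat\Rightarrow\star$ and $v:(X:\star)nat$, and let

$$t=[S:\star]\,M_\Pi\langle v\,(Y_2\,(put(S)\,Y_1))\rangle\,S,\qquad\Omega=(x:A)\,Q\,(get(t)\,A\,x).$$

Then $t\,\Omega\to^+v\,(Q\,(get(t)\,A\,(put(\Omega)\,A)))\leadsto t\,\Omega$.

*Proof of sufficiency.* We translate $CC[\mathcal P]$ into $F_\omega[\mathcal P]$, combining the translation of Geuvers and Nederhof [5] with type representations [4]. In the target, let $\times$, $pair$, $fst$ and $snd$ be the usual impredicative pairs. Using $\mathrm{Rec}$, define $Rep:\star\Rightarrow\star$ so that, up to conversion,

$$Rep\,(A\Rightarrow B)=Rep\,A\times(A\Rightarrow Rep\,B),\qquad Rep\ nat=Rep\,((X:K)B)=nat.$$

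We first erase objects from kinds and predicates. The map $\lfloor\cdot\rfloor$ fixes $\star$, $nat$ and predicate variables, and

$$\begin{aligned}\lfloor(x:T)K\rfloor&=\lfloor K\rfloor&\lfloor(X:K)K'\rfloor&=\lfloor K\rfloor\Rightarrow\lfloor K'\rfloor\\ \lfloor(x:T)U\rfloor&=\lfloor T\rfloor\Rightarrow\lfloor U\rfloor&\lfloor(X:K)U\rfloor&=(X:\lfloor K\rfloor)Rep_KX\Rightarrow\lfloor U\rfloor\\ \lfloor[x:T]U\rfloor&=\lfloor U\rfloor&\lfloor[X:K]U\rfloor&=[X:\lfloor K\rfloor]\lfloor U\rfloor\\ \lfloor Tu\rfloor&=\lfloor T\rfloor&\lfloor TU\rfloor&=\lfloor T\rfloor\lfloor U\rfloor\end{aligned}$$

where $Rep_\star F=Rep\,F$ and

$$Rep_{(x:T)K}F=\lfloor T\rfloor\Rightarrow Rep_KF,\qquad Rep_{(X:K)K'}F=(X:\lfloor K\rfloor)Rep_KX\Rightarrow Rep_{K'}(FX).$$

These operations ignore the substitution of objects and commute with the substitution of predicates. So they send a reduction step to zero or more $\beta$-steps.

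We next translate every term $u$ into an object $u^\circ$. For a declaration $D=(x:T)$, let $D^\circ=T^\circ$ and $[\bar D]=[x:\lfloor T\rfloor]$. For $D=(X:K)$, let $D^\circ=K^\circ$ and $[\bar D]=[X:\lfloor K\rfloor][x_X:Rep_KX]$.

- $x^\circ=x$, $X^\circ=x_X$ and $\star^\circ=nat^\circ=0$.
- $(uv)^\circ=u^\circ v^\circ$ if $v$ is an object, and $(uV)^\circ=u^\circ\lfloor V\rfloor V^\circ$ if $V$ is a predicate.
- $([D]u)^\circ=([z][\bar D]u^\circ)\,D^\circ$, with $z$ fresh.
- $((x:T)U)^\circ=pair\ T^\circ\ ([x:\lfloor T\rfloor]U^\circ)$ if $U$ is a type.
- $((D)u)^\circ=e\,D^\circ\,([\bar D]u^\circ)$, of type $nat$, for every other product.

For a matcher with holes $Y_1,\dots,Y_n$, let

$$m_p^\circ=[P][x_P][Z][x_Z][h][d]\ M_{\lfloor p\rfloor}\big\langle[r:Rep\,\lfloor p\rfloor]\,h\,Y_1\,r_1\cdots Y_n\,r_n\big\rangle\,Z\,x_Z,$$

where $M_{\lfloor p\rfloor}$ is used at type $(Z)Rep\,Z\Rightarrow PZ$. If $p\ne\Pi$, then $\lfloor p\rfloor=p$, and $r_i$ is obtained from $r$ by following the path to $Y_i$. A left turn replaces $w$ by $fst\,w$, and a right turn replaces it by $snd\,w\,e$. If $p=\Pi$, then $\lfloor p\rfloor=Y_1\Rightarrow Y_2$, and we take $r_1=fst\,r$ and $r_2=([z]snd\,r)(fst\,r)$.

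By induction on derivations, in the translated environment extended with $e$:

- if $t:T$ is an object, then $t^\circ:\lfloor T\rfloor$;
- if $T:K$ is a predicate, then $\lfloor T\rfloor:\lfloor K\rfloor$ and $T^\circ:Rep_K\lfloor T\rfloor$;
- if $K$ is a kind, then $K^\circ:nat$.

The rules for products use the equations of $Rep$. Application and conversion use the properties of erasure noted above. The other cases are immediate from the definitions.

We finally check that $u\to u'$ implies $u^\circ\to^+u'^\circ$, counting steps in predicates. By induction on $u$,

$$(u\{x\mapsto v\})^\circ=u^\circ\{x\mapsto v^\circ\},\qquad(u\{X\mapsto V\})^\circ=u^\circ\{X\mapsto\lfloor V\rfloor,\,x_X\mapsto V^\circ\}.$$

This settles a $\beta$-step at the root. For a match of $A$ against $p$, the type $\lfloor A\rfloor$ is the instance of $\lfloor p\rfloor$ by $Y_i\mapsto\lfloor Y_i\sigma\rfloor$. So the translated match succeeds, and it suffices to see that $r_i\{r\mapsto A^\circ\}\to^*(Y_i\sigma)^\circ$. For $p\ne\Pi$, this follows from $fst\,(T\Rightarrow U)^\circ\to^*T^\circ$ and $snd\,(T\Rightarrow U)^\circ\,e\to^*U^\circ$. For $p=\Pi$ and $A=(x:T)U$, the two objects reduce to $T^\circ$ and to $([z][x]U^\circ)T^\circ=([x:T]U)^\circ$.

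For a step in a subterm $v$ of $u$, note that $v^\circ$ is a subterm of $u^\circ$. The rest of $u^\circ$ depends on $v$ only through erased predicates, which reduce accordingly.

An infinite reduction in $CC[\mathcal P]$ would thus give one from a typable object of $F_\omega[\mathcal P]$. The patterns involved are equality-free, so this contradicts Theorem 1. ∎

The difference with $F_\omega$ is that the body of a type of CC may contain an object, and so may call the matcher that opens it. With strong elimination, this even gives an inconsistency. Add the dependent weak recursor and the strong recursor of $nat$, and let $m_{nat}$ return its default on products. We can then define $Q$ and $v$ with

$$Q\,0=nat,\qquad Q\,(succ\,n)=\neg nat,\qquad v\ nat=1,\qquad v\,(\neg nat)=0,$$

and prove $v(Qn)\ne n$ by cases on $n$. For $p=(X:\star)YX$, let $t=[S]\,m_p\,([Z]nat)\,S\,([Y]v(YS))\,0$ and $\Omega=(X:\star)Q(tX)$. Then $t\,\Omega\to^+v(Q(t\,\Omega))$, a contradiction.

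## 9 Conclusion

In $F_\omega$, the safety condition can be replaced by a much weaker one. Rules with well-founded calls may take types apart to any depth, quantifiers included, as long as their patterns are equality-free and the data types satisfy Definition 1. For matchers of second-order patterns, over the basic case analyses, this condition is exact in $F_\omega$, while in CC quantifiers must stay closed.

We have not treated patterns in which a hole omits some bound variables, and which therefore test that a variable does not occur. Our converse results are limited to second-order patterns. Finally, the positive half of Theorem 4 is proved for CC without recursors, and it remains to combine it with the inductive types of [3].
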